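\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathsf{D}}

\title{\Large\bf One confounder, four cells: Exact sensitivity bounds for principal stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity analyses for principal ignorability treat the four observed cells one at a time, although the same unmeasured confounder acts in all of them. This article determines the exact identified set in the relative-risk model of Chen, Harhay and Li, for every bounded outcome distribution, with or without monotonicity. A confounder with at most twelve levels always suffices. When latent principal ignorability holds within cells, we derive explicit sharp bounds on each stratum mean, and these involve the selection relative risks of all four cells. We also determine when cell-by-cell bounds are attained together, and give a Cornfield condition that is necessary and sufficient. When latent principal ignorability holds within treatment arms, the arms are linked by Bell inequalities. For binary outcomes under monotonicity, we characterize the identified set through these inequalities. The result generically improves both existing bounds on the complier effect, and can identify its sign when those bounds do not.
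\end{abstract}

\section{Introduction}

Principal causal effects (PCEs) compare potential outcomes within the latent strata defined by the two potential values of an intermediate variable (Frangakis and Rubin, 2002). The data reveal the strata only through four cells, indexed by treatment and intermediate outcome, and a cell generally mixes two strata. Principal ignorability (PI) resolves each mixture by equating its two components (Ding and Lu, 2017). Since the data cannot confirm PI, one wants to know exactly which effects remain possible when it fails by a stated amount.

Earlier nonparametric work gives three kinds of answer: (i) worst-case bounds (Zhang and Rubin, 2003); (ii) bounds that limit how well the outcome predicts stratum membership (Park et al., 2026), building on Dorn and Guo (2023); and (iii) bounds that limit the relative risks (RRs) of an unmeasured confounder, following Ding and VanderWeele (2016). The third approach is due to Chen et al.\ (2026a), whose Theorem 1 bounds each stratum mean through a single bounding factor. That theorem uses the same factor for the outcome and its complement, and can exclude the true mean. The authors' revision (Chen et al., 2026b) explains this problem, adds a second factor, and weakens the independence assumption. The revised bounds are valid under the confounder model. They are sharp for a larger model, which restricts only ratios of stratum means and does not link the cells.

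In this article, we solve the confounder model itself, under both the original and the revised independence assumption. Theorem \ref{thm:joint} describes all attainable stratum outcome distributions. Under the revised assumption, Theorem \ref{thm:main} gives explicit sharp bounds, which can be strictly narrower than the intersection of those of Chen et al.\ (2026b) and Park et al.\ (2026). Theorem \ref{thm:pairs} determines when the cells can be analyzed separately. Under the original assumption, Theorem \ref{thm:bell} gives the inequalities that link the treatment arms. Table \ref{tab} summarizes the comparison.

Several ideas come from elsewhere. Without an intermediate variable, Sj\"olander (2024) sharpened the Ding--VanderWeele bounds, and Zhang et al.\ (2026) combined selection and outcome constraints using the full outcome distribution. Our one-cell calculation is of the same type. Our selection constraints are formally those of differential privacy. From that literature we borrow the reduction to extreme mechanisms (Kairouz et al., 2016; Fernandes et al., 2022) and the composition of power functions along a path (Dong et al., 2022). The gluing argument for Theorem \ref{thm:bell} follows Fine (1982). Qi and Xiong (2026) use a related argument to study joint attainment of causal bounds across environments.

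\begin{table}[ht]
\centering\footnotesize
\caption{Sensitivity bounds for violations of PI.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Restricted quantities & Links cells & Status in the confounder model\\
\midrule
Chen et al.\ (2026a) & Selection and outcome RRs & No & Can be invalid\\
Chen et al.\ (2026b) & Ratios of stratum means & No & Valid, not always sharp\\
Park et al.\ (2026) & Ratios of outcome densities & No & Valid, not always sharp\\
This article & Selection and outcome RRs & Yes & Exact\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:setup} states the assumptions. Section \ref{sec:bounds} develops the general bounds, and Section \ref{sec:arms} the constraints between arms. Section \ref{sec:examples} works through two examples, and Section \ref{sec:disc} lists what remains open. All proofs are in the appended Supplementary Materials.

\section{Notation and setup}\label{sec:setup}

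Let $Z\in\{0,1\}$ be the treatment, and let $D(z)\in\{0,1\}$ and $Y(z)\in[0,1]$ be the potential intermediate and final outcomes. We observe $(Z,D(Z),Y(Z),X)$, where $X$ contains baseline covariates. The unmeasured confounder $U$ takes values in an arbitrary standard Borel space. The principal stratum is $S=(D(1),D(0))$. All quantities are conditional on $X=x$, and we suppress $x$. Write $e_s=\mathbb P(S=s)$, and suppose that each cell $c=(z,d)$, the event $\{Z=z,D(z)=d\}$, has positive probability.

\begin{assumption}[Treatment ignorability]\label{a1}
$Z\perp\{S,Y(0),Y(1)\}\mid X$.
\end{assumption}

\begin{assumption}[Latent principal ignorability]\label{a2}
One of the following holds for $z=0,1$:
\[
\text{(a) within cells, } Y(z)\perp S\mid D(z),X,U;\qquad
\text{(b) within arms, } Y(z)\perp S\mid X,U.
\]
\end{assumption}

\begin{assumption}[Known odds ratio]\label{a3}
The value of $\theta=e_{11}e_{00}/(e_{10}e_{01})\in[0,\infty]$ is given.
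\end{assumption}

Assumptions \ref{a1} and \ref{a3} are maintained throughout, and they identify every $e_s$ (Tong et al., 2025). Assumption \ref{a2}(b) is that of Chen et al.\ (2026a). It implies Assumption \ref{a2}(a), which is that of Chen et al.\ (2026b).

Let $\V=\{s:e_s>0\}$, and write $s\in c$ if $s\in\V$ has $D(z)=d$. Two strata are \emph{neighbors} if they share a cell. When all four strata are present, the cells are the edges of a cycle:
\[
11\overset{(1,1)}{\longleftrightarrow}10\overset{(0,0)}{\longleftrightarrow}00\overset{(1,0)}{\longleftrightarrow}01\overset{(0,1)}{\longleftrightarrow}11 .
\]
Monotonicity removes stratum $01$ and leaves a path.

Let $G_{z,s}$ be the law of $Y(z)$ given $S=s$, with mean $\mu_{z,s}$. The PCE is $\Delta_s=\mu_{1,s}-\mu_{0,s}$. Let $F_c$ be the observed outcome law in cell $c$, with mean $m_c$. With $w_{z,s}=e_s/\sum_{v\in c}e_v$, we have
\begin{equation}\label{mix}
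\sum_{s\in c}w_{z,s}G_{z,s}=F_c\qquad\text{for every }c=(z,d).
\end{equation}

\section{Exact sensitivity bounds on the PCEs}\label{sec:bounds}

\subsection{Sensitivity parameters}

Let $P_s$ be the law of $U$ given $S=s$. For each ordered pair of neighbors, a \emph{selection RR} $R_{ss'}\in[1,\infty]$ imposes the inequality between measures
\begin{equation}\label{sel}
P_s/R_{ss'}\le P_{s'}.
\end{equation}
An infinite value imposes nothing. A cell is \emph{symmetric} if $R_{ss'}=R_{s's}=R_c\in(1,\infty)$.

Under Assumption \ref{a2}(a), $G_{z,s}=P_sM_c$ for $s\in c$, where $M_c(u,\cdot)$ is a Markov kernel and $PM=\int M(u,\cdot)P(du)$. Let $g_c(u)$ be the mean of $M_c(u,\cdot)$. Given \emph{outcome RRs} $r_c,\bar r_c\in[1,\infty]$, call $[a,b]\subset[0,1]$ a \emph{window} if
\begin{equation}\label{win}
b/r_c\le a,\qquad (1-a)/\bar r_c\le 1-b .
\end{equation}
We require $g_c$ to take its values in some window. Thus $r_c$ bounds the RR of $U$ on the outcome, and $\bar r_c$ bounds its RR on the complement. The parameter $\bar r_c$ was introduced by Chen et al.\ (2026b), and the original model has $\bar r_c=\infty$. Under Assumption \ref{a2}(b), $M_c$, $r_c$ and $\bar r_c$ depend on $c$ only through $z$.

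A \emph{configuration} is a family $(P_s,M_c)$ that satisfies these restrictions and \eqref{mix}. Every configuration comes from a full-data law that reproduces the observed law: draw $S$, then $U$, then the two potential outcomes from their kernels, and draw $Z$ independently. A value is \emph{attainable} if some configuration produces it, and the \emph{identified set} consists of all attainable values. Nothing links different values of $x$. For discrete $X$, sharp marginal bounds therefore follow by averaging the conditional bounds over $X$ given $S=s$.

\subsection{General bounds}

Let $\omega^1,\dots,\omega^N$ be the vertices of the polytope
\[
\mathcal P=\Big\{\omega\in[0,1]^{\V}:\ \sum_s\omega_s=1,\quad \omega_s/R_{ss'}\le\omega_{s'}\text{ for all neighbors }s,s'\Big\}.
\]

\begin{theorem}\label{thm:joint}
We have $N\le12$. Under Assumption \ref{a2}(a), a family $(G_{z,s})$ satisfying \eqref{mix} is attainable if and only if there are windows $[a_c,b_c]$, numbers $q_k\ge0$, and measures $\nu_{c,k}$ on $[0,1]$ of total mass $q_k$, such that
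\begin{equation}\label{lp}
\sum_kq_k\omega^k_s=1,\qquad G_{z,s}=\sum_k\omega_s^k\nu_{c,k},\qquad a_cq_k\le\int y\,\nu_{c,k}(dy)\le b_cq_k
\end{equation}
for all $c=(z,d)$, $s\in c$ and $k$. Under Assumption \ref{a2}(b), the same holds with $\nu_{c,k}$ depending on $c$ only through $z$. In both cases, the identified set for $(\mu_{z,s})$ is compact.
\end{theorem}

Theorem \ref{thm:joint} replaces the unknown confounder by one whose likelihood ratios are known in advance. For fixed windows, bounding a PCE is a linear program, which is finite if $Y$ has finite support. Only the largest admissible $b_c$ matters for a given $a_c$, so it remains to optimize over one scalar per cell, or one per arm under Assumption \ref{a2}(b).

Under Assumption \ref{a2}(a), the problem for a stratum mean has an explicit solution. For neighbors $s,s'$, define
\[
\phi_{ss'}(t)=\min\{R_{ss'}t,\ 1-(1-t)/R_{s's}\},\qquad 0\le t\le1,
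\]
omitting the first term if $R_{ss'}=\infty$. Fix a cell $c=(z,d)$ with two strata $s,s'$, and let $s,v,v',s'$ be the other route around the cycle. Put
\[
\Phi=\phi_{sv}\circ\phi_{vv'}\circ\phi_{v's'},\qquad \psi=\min(\phi_{ss'},\Phi),
\]
with $\psi=\phi_{ss'}$ if $v$ or $v'$ is empty. The graph of $\psi$, preceded by a vertical segment if $\psi(0)>0$, is a concave polygonal line from $(0,0)$ to $(1,1)$. Let its $i$th segment have height $\alpha_i$ and width $\alpha_i'$, for $i=1,\dots,J$. Abbreviate $w=w_{z,s}$ and $m=m_c$, and set
\[
n_i=w\alpha_i+(1-w)\alpha_i',\qquad \tau_j=\sum_{i\le j}n_i,\qquad \beta_j=\frac{\alpha_j}{n_j}-\frac{\alpha_{j+1}}{n_{j+1}}>0 .
\]
Finally, with $Q$ the quantile function of $F_c$, let
\[
K(t)=\int_{1-t}^1\{Q(p)-m\}\,dp,\qquad K_{a,b}(t)=\min\{K(t),\ (b-m)t,\ (m-a)(1-t)\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{a2}(a), for every observed law and all values of the sensitivity parameters, the identified set for $\mu_{z,s}$ is
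\begin{equation}\label{main}
\Big[\,m-\max_{[a,b]}\sum_{j<J}\beta_jK_{a,b}(1-\tau_j),\quad m+\max_{[a,b]}\sum_{j<J}\beta_jK_{a,b}(\tau_j)\Big],
\end{equation}
where the maxima are over windows containing $m$. Every point is attained by a confounder with $J\le4$ levels.
\end{theorem}

The function $\Phi$ carries the information in the other three cells. Two strata cannot differ greatly in $U$ if a chain of similar strata joins them. This restriction is stronger than a bound by the product of the three RRs, as Section \ref{sec:ex1} shows.

When the other cells do not bind, the maxima in \eqref{main} have a closed form. Suppose $R=R_{ss'}>1$ and $R'=R_{s's}>1$, and put
\[
\alpha=\frac{1-1/R'}{1-1/(RR')},\qquad \tau=\alpha\Big(w+\frac{1-w}{R}\Big),\qquad \kappa=\alpha-\tau .
\]
With $r=r_c$ and $\bar r=\bar r_c$, define
\begin{equation}\label{delta}
\delta(t)=\min\Big\{\frac{m}{t+1/(r-1)},\ \frac{1-m}{1-t+1/(\bar r-1)},\ \frac{K(t)}{t(1-t)}\Big\},
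\end{equation}
and the \emph{one-cell interval} $I_{z,s}=[m-\kappa\delta(1-\tau),\ m+\kappa\delta(\tau)]$.

\begin{corollary}\label{cor:local}
(i) Under Assumption \ref{a2}(a), the identified set for $\mu_{z,s}$ is contained in $I_{z,s}$. It equals $I_{z,s}$ if a stratum is empty or $\phi_{ss'}\le\Phi$.

(ii) Under Assumption \ref{a2}(b), suppose that all selection RRs outside cell $c$ are infinite and that a configuration exists. Let $a^*$ and $b^*$ be the smallest and largest numbers that share a window with $m'=m_{z,1-d}$. Then the identified set is $[m-\kappa\tilde\delta(1-\tau),\ m+\kappa\tilde\delta(\tau)]$, where
\[
\tilde\delta(t)=\min\{\delta(t),\ (b^*-m)/(1-t),\ (m-a^*)/t\}.
\]
\end{corollary}

Part (ii) is the exact replacement for Theorem 1 of Chen et al.\ (2026a), under the same assumptions and parameters. There $\bar r=\infty$, so $a^*=m'/r$ and $b^*=\min(rm',1)$. Their selection RR may be read as one-sided ($R'=\infty$) or two-sided ($R'=R$).

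For a symmetric cell, the first two terms of \eqref{delta} give the mean-ratio bounds of Chen et al.\ (2026b), and the third gives the bounds of Park et al.\ (2026). So $I_{z,s}$ is the intersection of the two existing intervals, and we use it as the benchmark below.\footnote{Chen et al.\ (2026b) refer to a supplementary remark on attainment, which we have not seen. It may overlap with the binary case of Corollary \ref{cor:local}(i).}

\subsection{Joint attainment of the bounds}

Subtracting bounds on two means gives sharp bounds on a PCE only if one confounder attains both. Call a cell \emph{regular} if $r_c,\bar r_c>1$ and either $F_c$ is atomless, or $F_c$ is a nondegenerate Bernoulli law and $r_c,\bar r_c<\infty$. Choose one stratum from each two-stratum cell, and let $\Pi$ be the product of their one-cell intervals. The remaining means are determined by \eqref{mix}.

\begin{theorem}\label{thm:pairs}
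Suppose Assumption \ref{a2}(a) holds and every two-stratum cell is symmetric.

(i) If a stratum is empty, or the four numbers $R_c$ form two equal pairs, the joint identified set is $\Pi$.

(ii) If neither condition holds and all cells are regular, no vertex of $\Pi$ is attainable.

(iii) Suppose all strata are present and both cells containing $s$ are regular. Let $s_z$ be the neighbor of $s$ in arm $z$. Let $R_z$ be the selection RR between $s$ and $s_z$, and $C_z$ that between $s_z$ and the fourth stratum. On $[0,1]$, put $L_z(t)=R_z$ for $t\le1/(1+R_z)$ and $L_z(t)=1/R_z$ otherwise. Each endpoint of $I_{1,s}-I_{0,s}$ is attainable for $\Delta_s$ if and only if
\[
f\le h\ \text{ a.e.},\qquad \int_0^1f\le1\le\int_0^1h,
\]
where $f=\max(L_1/C_1,L_0/C_0)$ and $h=\min(C_1L_1,C_0L_0)$.
\end{theorem}

The cells are always separable in the larger model of Chen et al.\ (2026b, Lemma 1). With a shared confounder and four regular cells, the one-cell intervals remain jointly sharp exactly when the selection RRs pair off. Part (i) covers monotonicity, a common RR, and one RR per arm. In these cases the identified set for $\Delta_s$ is $I_{1,s}-I_{0,s}$, where $I_{z,s}=\{m_c\}$ for a one-stratum cell.

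\subsection{Cornfield connection}

Let a subscript $z$ refer to the cell that contains $s$ in arm $z$.

\begin{corollary}\label{cor:corn}
Under Assumption \ref{a2}(a), let all selection RRs equal $R\in(1,\infty)$, and suppose $m_1>m_0$. Put $t_z=\{1+(R-1)w_{z,s}\}/(R+1)$. Then $\Delta_s=0$ is attainable if and only if
\begin{equation}\label{corn}
m_1-m_0\le\frac{R-1}{R+1}\big\{(1-w_{1,s})\,\delta_1(1-t_1)+(1-w_{0,s})\,\delta_0(t_0)\big\}.
\end{equation}
\end{corollary}

The \emph{exact principal E-value} is the least $R$ for which \eqref{corn} holds with $r_c=\bar r_c=R$. It agrees with the E-value of Chen et al.\ (2026b) for binary outcomes, and can otherwise exceed it by any factor. To see this, take $w_{z,s}=1/2$ and outcomes uniform on $[m_z-\epsilon,m_z+\epsilon]$, where $m_1=1-m_0=(1+\gamma\epsilon)/2$ and $0<\gamma<1$. With $k=(R-1)/(R+1)$, condition \eqref{corn} reads $\gamma\epsilon\le k\min\{\epsilon,(1-\gamma\epsilon)k\}$. For small $\epsilon$, the exact value is $(1+\gamma)/(1-\gamma)$. The earlier E-value uses only the second term of the minimum, and tends to $1$ as $\epsilon\to0$.

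\section{Extension to constraints between the treatment arms}\label{sec:arms}

Under Assumption \ref{a2}(b), the outcomes in each arm carry information on how $U$ varies across all strata, and the two arms must agree. Let $s$ have neighbors $s_1$ and $s_0$, in symmetric cells with selection RRs $R_1$ and $R_0$. Suppose that the fourth stratum is empty, or that all selection RRs involving it are infinite. These are the selection parameters that Chen et al.\ (2026a) use to bound $\Delta_s$. Under monotonicity with $s=10$, they are all the selection parameters of the model.

For numbers or measures $f=(f_v)$ indexed by strata, put
\[
\D_if=\frac{2R_if_{s_i}-(R_i^2+1)f_s}{R_i^2-1},\qquad i=0,1.
\]
Write $G_z=(G_{z,v})_v$, and let $\|\sigma\|$ be the total mass of $|\sigma|$ for a signed measure $\sigma$.

\begin{theorem}\label{thm:bell}
Suppose Assumption \ref{a2}(b) holds in the setting above.

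(i) If the outcome RRs are infinite, a family $(G_{z,v})$ satisfying \eqref{mix} is attainable if and only if, for $z,i\in\{0,1\}$,
\begin{gather}
G_{z,s}/R_i\le G_{z,s_i}\le R_iG_{z,s},\label{A}\\
\|(\D_1+\D_0)G_z\|+\|(\D_1-\D_0)G_{1-z}\|\le2.\label{B}
\end{gather}

(ii) If $Y$ is binary, then for any outcome RRs, a vector $(\mu_{z,v})$ satisfying \eqref{mix} is attainable if and only if there are windows $[a_z,b_z]$ and numbers $\eta_{z,v}\in[-1,1]$ with $2\mu_{z,v}=a_z+b_z+(b_z-a_z)\eta_{z,v}$ such that, for $z,i\in\{0,1\}$ and both signs,
\begin{gather}
(1\pm\eta_{z,s})/R_i\le1\pm\eta_{z,s_i}\le R_i(1\pm\eta_{z,s}),\label{A2}\\
|(\D_1+\D_0)\eta_z|+|(\D_1-\D_0)\eta_{1-z}|\le2.\label{B2}
\end{gather}
\end{theorem}

Condition \eqref{B2} consists of the eight Bell inequalities of Clauser et al.\ (1969), with the four numbers $\D_i\eta_z$ in the role of correlations. In this setting, they and \eqref{A2} are the only restrictions that the shared confounder imposes for given windows. The identified set may exclude the value given by PI. It may also be empty, in which case the data refute the proposed RRs. The next result shows that a strict improvement is the typical case.

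\begin{corollary}\label{cor:generic}
In Theorem \ref{thm:bell}(ii), assume monotonicity, $s=10$, and outcome RRs in $(1,\infty)$. Fix the principal scores $e_v$ and $m_{1,1},m_{0,0}\in(0,1)$. For every $(m_{1,0},m_{0,1})$ outside two lines in the plane, the identified set for $\Delta_{10}$ is a compact subset of the interior of $I_{1,10}-I_{0,10}$.
\end{corollary}

\section{Numerical examples}\label{sec:examples}

\subsection{Example one: information from the other cells}\label{sec:ex1}

Adopt Assumption \ref{a2}(a) with four strata and a binary outcome. Let $m=w=1/2$ and $r=\bar r=3$. Let the selection RR be $8$ in the target cell and $2$ in the other three cells, so that multiplying RRs around the cycle gives no new bound. The one-cell interval is $[11/36,25/36]$.

Here $\psi=\Phi$, with heights $(8,2,1,1)/12$ and widths $(1,1,2,8)/12$. Hence $(\tau_j)=(3/8,1/2,5/8)$ and $(\beta_j)=(4/9,2/3,4/9)$. By concavity and symmetry, the optimal window is $[1/4,3/4]$. Theorem \ref{thm:main} gives the strictly smaller identified set $[1/3,2/3]$.

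\subsection{Example two: identifying the sign of the complier effect}

Adopt Assumption \ref{a2}(b) with $e_{11}=e_{10}=e_{00}=1/3$ and a binary outcome. Let $R_1=R_0=2$, leave the outcome RRs unrestricted, and suppose
\[
m_{1,1}=0.6,\qquad m_{0,0}=0.4,\qquad m_{1,0}=m_{0,1}=0.75 .
\]
All three earlier methods in Table \ref{tab} give $\Delta_{10}\in[-1/15,7/15]$.

Write $\mu_z=\mu_{z,10}$ and take both windows to be $[0,1]$. Condition \eqref{A2} gives $\mu_1\in[1/2,11/15]$ and $\mu_0\in[1/2,8/15]$, which still allows a null effect. On this rectangle, \eqref{B2} reduces to
\[
7\mu_1-2\mu_0\ge14/5,\qquad 7\mu_1+2\mu_0\le6 .
\]
The identified set for $\Delta_{10}$ is therefore $[2/105,3/14]\approx[0.019,0.214]$. It is about $63\%$ shorter than the earlier interval and excludes zero.

\section{Discussions}\label{sec:disc}

We have characterized the identified set of the relative-risk model under both forms of latent principal ignorability. The choice between the two forms matters. Assumption \ref{a2}(a) makes the one-cell intervals exact under monotonicity or paired RRs. Assumption \ref{a2}(b) is more informative, but it requires $U$ to explain outcome differences between cells as well as within them.

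Three questions remain. First, for PCEs outside the explicit cases above, our solution is the optimization problem of Theorem \ref{thm:joint}, and we do not have a closed form. Second, that theorem describes whole outcome distributions and so applies to pairwise estimands, but we have not treated the pairwise outcome RR of Chen et al.\ (2026a). Third, all our results concern population distributions, and inference for the constraints that link cells is still to be developed.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesection}{S\arabic{section}}

A \emph{test} is a measurable function with values in $[0,1]$. For a finite measure $A$ and a probability measure $B$ on a standard Borel space, let $\rho_{A,B}(t)$ be the supremum of $\int T\,dA$ over tests with $\int T\,dB=t$. We evaluate $\rho$ by the Neyman--Pearson lemma and use the following published result.

\begin{lemma}[Blackwell, 1953]\label{lem:B}
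If $A$ and $A'$ have equal total mass and $\rho_{A,B}\ge\rho_{A',B'}$ on $[0,1]$, there is a Markov kernel $H$ with $AH=A'$ and $BH=B'$.
\end{lemma}

We also use repeatedly that applying one kernel to every $P_s$ preserves \eqref{sel}.

\section{Proof of Theorem \ref{thm:joint}}

Suppose there are four strata. The equation $\sum_s\omega_s=1$ makes one coordinate positive, and the eight ratio inequalities then make all coordinates nonnegative. So $\mathcal P$ has dimension at most three and at most eight facets. By Euler's formula, $N\le2\cdot8-4=12$. With fewer strata, $\mathcal P$ has dimension at most two and at most four vertices.

Given a configuration, let $\lambda=\sum_sP_s$. By \eqref{sel}, the vector $(dP_s/d\lambda)_s$ lies in $\mathcal P$ almost everywhere. A triangulation of $\mathcal P$ without new vertices gives measurable weights $\gamma_k\ge0$ with $dP_s/d\lambda=\sum_k\gamma_k\omega_s^k$. Put
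\[
q_k=\int\gamma_k\,d\lambda,\qquad \nu_{c,k}=\int\gamma_k(u)M_c(u,\cdot)\,\lambda(du).
\]
These satisfy \eqref{lp}, with the windows of the configuration. Conversely, given \eqref{lp}, let $U$ take values in $\{k:q_k>0\}$, and set $P_s(k)=q_k\omega_s^k$ and $M_c(k,\cdot)=\nu_{c,k}/q_k$. This is a configuration with the given $G_{z,s}$. Both constructions preserve dependence on $c$ through $z$ alone.

Finally, $\sum_kq_k=|\V|$, so the measures range over a weakly compact set. The windows form a compact set, all constraints are closed, and the means are continuous. The identified set is therefore compact. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:local}}

Each $\phi_{ss'}$ is concave and nondecreasing, satisfies $\phi_{ss'}(t)\ge t$ and $\phi_{ss'}(1)=1$, and has slopes in $[1/R_{s's},R_{ss'}]$. Hence $\Phi$ and $\psi$ are concave and nondecreasing. For finite RRs, $\Phi$ has at most three corners. It is thus a minimum of lines, at most two of which pass through neither $(0,0)$ nor $(1,1)$. Each piece of $\phi_{ss'}$ passes through one of these points, and only the lowest line through each point matters. So $J\le4$, and infinite RRs follow by taking limits.

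\medskip\noindent\emph{Step 1: validity.}
Take a configuration with $g=g_c$ in the window $[a,b]$. Let $\bar P=wP_s+(1-w)P_{s'}$. Then $\int g\,d\bar P=m$, so $m\in[a,b]$. Applying \eqref{sel} to an event $E$ and its complement gives $P_s(E)\le\phi_{ss'}\{P_{s'}(E)\}$. Chaining this along the other route gives $P_s(E)\le\psi\{P_{s'}(E)\}$.

Let $(p',p)$ be the point of the polygonal line with $wp+(1-w)p'=\bar P(E)$. If $P_s(E)>p$, then $P_{s'}(E)<p'$, and so $P_s(E)\le\psi(p')=p$, a contradiction. As a function of $t=\bar P(E)$, the height $p$ is piecewise linear, runs from $0$ to $1$, and has its slope drop by $\beta_j$ at $\tau_j$. Therefore
\[
P_s(E)\le t+\sum_{j<J}\beta_j\{\min(t,\tau_j)-t\tau_j\},\qquad t=\bar P(E).
\]
Take $E=\{g>y\}$ and integrate over $y\in[0,1]$. Since $\int_0^1\min\{\bar P(g>y),t\}\,dy=\rho_{g\bar P,\bar P}(t)$,
\[
\mu_{z,s}\le m+\sum_{j<J}\beta_j\{\rho_{g\bar P,\bar P}(\tau_j)-m\tau_j\}.
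\]
Given $S\in c$, the outcome $Y(z)$ has law $F_c$ and conditional mean $g(U)$. Any test $T(U)$ with mean $t$ thus satisfies $\E(Tg)=\E\{TY(z)\}\le mt+K(t)$. It also satisfies $\E(Tg)\le bt$ and $\E(Tg)\le m-a(1-t)$. Hence $\rho_{g\bar P,\bar P}(t)-mt\le K_{a,b}(t)$, which proves the upper bound.

\medskip\noindent\emph{Step 2: the confounder.}
We construct laws on $\{1,\dots,J\}$ that satisfy \eqref{sel} and have $P_s=(\alpha_i)$ and $P_{s'}=(\alpha_i')$. Since $\psi$ is concave, $0\le\psi\le\phi_{ss'}$ and $\psi(1)=1$, every ratio $\alpha_i/\alpha_i'$ lies in $[1/R_{s's},R_{ss'}]$. So \eqref{sel} holds in cell $c$. If a stratum is empty, give the remaining stratum the law of its neighbor.

Otherwise, first define laws on $[0,1]$ for $s',v',v,s$ by the distribution functions
\[
t,\qquad \phi_{v's'}(t),\qquad \phi_{vv'}\circ\phi_{v's'}(t),\qquad \Phi(t).
\]
These satisfy \eqref{sel} in the three cells other than $c$. On $(0,1]$ this follows from the slope bounds. For an atom at zero, it follows from the definition of $\phi$ and from $\phi(t)\ge t$. The laws of $s$ and $s'$ have $\rho=\Phi$, whereas the pair $((\alpha_i),(\alpha_i'))$ has $\rho=\psi\le\Phi$. Lemma \ref{lem:B} gives a kernel that carries the first pair to the second. Apply it to all four laws.

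\medskip\noindent\emph{Step 3: the outcome.}
Fix a window containing $m$ and a number $\zeta\in[0,1]$. The function $C(t)=mt+\zeta K_{a,b}(t)$ is concave, with $C(0)=0$, $C(1)=m$ and slopes in $[a,b]$. The numbers $g_i=\{C(\tau_i)-C(\tau_{i-1})\}/n_i$ are therefore nonincreasing and lie in $[a,b]$. For the pair $((g_in_i),(n_i))$, the function $\rho$ interpolates $C$ linearly. It is thus at most $mt+K(t)$, which is $\rho$ for the pair $(yF_c(dy),F_c)$.

By Lemma \ref{lem:B}, there is a joint law with $Y\sim F_c$, $\mathbb P(U=i)=n_i$ and $\E(Y\mid U=i)=g_i$. Let $M_c$ be the law of $Y$ given $U$. In each other cell $c'$, take the constant kernel $F_{c'}$. This is a configuration, and summation by parts gives
\[
\mu_{z,s}=\sum_i\alpha_ig_i=m+\zeta\sum_{j<J}\beta_jK_{a,b}(\tau_j).
\]
The maximum over windows exists by compactness. Varying $\zeta$ gives every value between $m$ and the upper endpoint. Replacing $Y$ by $1-Y$ exchanges $r$ and $\bar r$ and turns $K_{a,b}(t)$ into $K_{a,b}(1-t)$. This gives the lower half of \eqref{main}. \qed

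\medskip\noindent\emph{Proof of Corollary \ref{cor:local}.}
If $\psi=\phi_{ss'}$, then $J=2$, $\alpha_1=\alpha$, $\tau_1=\tau$ and $\beta_1=\kappa/\{\tau(1-\tau)\}$. For $y\ge0$, the inequality $K_{a,b}(t)\ge t(1-t)y$ holds exactly when
\[
y\le K(t)/\{t(1-t)\}\qquad\text{and}\qquad[m-ty,\ m+(1-t)y]\subset[a,b].
\]
Subintervals of windows are windows. By \eqref{win}, the displayed interval is a window exactly when $y$ is at most the first two terms of \eqref{delta}. So \eqref{main} equals $I_{z,s}$. Making the other selection RRs infinite only enlarges the model, which proves (i).

For (ii), the window must also contain $m'$. The convex hull of $m'$ and the displayed interval is a window exactly when that interval is a window inside $[a^*,b^*]$. Step 1 then gives the stated bounds.

To attain them, use the two-point laws for $s,s'$ and give each other stratum its own level of $U$. In arm $z$, use Step 3 on the first two levels and $F_{z,1-d}$ on the others. For arm $1-z$, take any existing configuration. Its laws satisfy $\rho_{P_s,P_{s'}}\le\phi_{ss'}$. By Lemma \ref{lem:B}, extended to the separate levels, one kernel carries all the new laws of $U$ to the existing ones. Compose it with the existing outcome kernel for arm $1-z$. This preserves both the outcome laws and the window in that arm. \qed

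\section{Proofs of Theorem \ref{thm:pairs} and Corollary \ref{cor:corn}}

\begin{lemma}\label{lem:rigid}
In a symmetric regular cell, suppose $\mu_{z,s}$ is an endpoint of $I_{z,s}$. Then $dP_s/dP_{s'}\in\{R_c,1/R_c\}$ almost surely. In the Bernoulli case, $g_c$ is almost surely a function of this ratio, determined by $m,w,R_c,r,\bar r$ and the choice of endpoint.
\end{lemma}

\begin{proof}
The lower endpoint for $s$ corresponds to the upper endpoint for $s'$, so consider the upper one. Take expectations given $S\in c$. By \eqref{sel},
\[
\frac{dP_s}{d\bar P}=\frac{\alpha}{\tau}\,T+\frac{1-\alpha}{1-\tau}\,(1-T)
\]
for a test $T$ with mean $\tau$. We must show that $T\in\{0,1\}$. Put $b'=\E(Tg)/\tau$ and $a'=\E\{(1-T)g\}/(1-\tau)$. Then $m=\tau b'+(1-\tau)a'$ and $\mu_{z,s}-m=\kappa(b'-a')$. Hence $b'-a'=\delta(\tau)>0$, which determines $a'$ and $b'$.

The third term of \eqref{delta} is at most $\min\{m/\tau,(1-m)/(1-\tau)\}$, with equality for Bernoulli laws. If it equals $\delta(\tau)$, regularity therefore implies that $F_c$ is atomless. In that case $\E\{TY(z)\}=m\tau+K(\tau)$ forces $T$ to be the indicator of $Y(z)>Q(1-\tau)$.

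Otherwise, either $b'=ra'$ with $r<\infty$, or $1-a'=\bar r(1-b')$ with $\bar r<\infty$. No window then strictly contains $[a',b']$, so $a'\le g\le b'$. It follows that $g=b'$ where $T>0$ and $g=a'$ where $T<1$. Thus $T\in\{0,1\}$ and $g=a'+(b'-a')T$.
\end{proof}

\noindent\emph{Part (i).}
Deleting one edge of a path, or two edges of the cycle, splits the strata into two sets. Form one split for each edge of the path, or for each of the two equal pairs. For a split with parameter $R$, let a binary coordinate of $U$ equal one with probability $R/(1+R)$ on one set and $1/(1+R)$ on the other. Take the coordinates independent given $S$.

The two strata of any cell then differ in exactly one coordinate, so \eqref{sel} holds. That coordinate has the two-point laws used for Corollary \ref{cor:local}. Let $M_c$ depend on it alone. Step 3 attains any point of the one-cell interval, separately in every cell. Corollary \ref{cor:corn} follows, since \eqref{corn} says that the lower endpoint of $I_{1,s}-I_{0,s}$ is nonpositive.

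\medskip\noindent\emph{Part (ii).}
Suppose a vertex is attained. By Lemma \ref{lem:rigid}, the log likelihood ratios around the cycle are $\varepsilon_c(U)\log R_c$ with $\varepsilon_c\in\{-1,1\}$, and they sum to zero. Suppose two sign patterns that are neither equal nor opposite have positive probability. Adding and subtracting their equations shows that the sum vanishes both over the cells where they agree and over the cells where they differ. Since $\log R_c>0$, each set has two elements, and the $R_c$ form two equal pairs.

So only one pattern and its negative can occur. Let $E$ be the event that the first occurs. For $c=\{s,s'\}$, the ratio $dP_{s'}/dP_s$ equals $R_c$ on one of $E$ and its complement, and $1/R_c$ on the other. It has mean one under $P_s$, so
\[
\min\{P_s(E),1-P_s(E)\}=1/(1+R_c).
\]
This holds for both cells containing $s$, for every $s$. All four $R_c$ are therefore equal, a contradiction.

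\medskip\noindent\emph{Part (iii).}
If the conditions hold, let $P_s$ be uniform and give $P_{s_z}$ the density $L_z$. Give the fourth stratum a convex combination of $f$ and $h$ with integral one. Then \eqref{sel} holds, and Step 3, applied in arm $z$ to the two-valued variable $L_z$, attains either endpoint.

Conversely, at an endpoint Lemma \ref{lem:rigid} shows that $\tilde L_z=dP_{s_z}/dP_s$ has the same law under $P_s$ as $L_z$. The density of the fourth stratum lies between $\max_z\tilde L_z/C_z$ and $\min_zC_z\tilde L_z$. The conditions therefore hold for the coupling $(\tilde L_1,\tilde L_0)$. The coupling $(L_1,L_0)$ is obtained from it by moving equal mass from the two discordant pairs of values to the two concordant pairs. This cannot raise the expected maximum or lower the expected minimum. It also preserves the pointwise condition $|\log(\tilde L_1/\tilde L_0)|\le\log(C_1C_0)$, whose left side is largest at a discordant pair. \qed

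\section{Proofs of Theorem \ref{thm:bell} and Corollary \ref{cor:generic}}

If the fourth stratum is present, we can give it its own level of $U$. Its outcome laws are then restricted only by \eqref{mix} and the windows, so it suffices to treat $s,s_1,s_0$.

\medskip\noindent\emph{Part (i), necessity.}
Kernels preserve \eqref{sel}, which gives \eqref{A}. By \eqref{sel}, $\xi_i=d(\D_iP)/dP_s$ lies in $[-1,1]$, so $|\xi_1+\xi_0|+|\xi_1-\xi_0|\le2$. Integrating gives
\[
\|(\D_1+\D_0)P\|+\|(\D_1-\D_0)P\|\le2 .
\]
Apply the kernel of arm $z$ to the first measure and that of arm $1-z$ to the second. Kernels do not increase the norm, so \eqref{B} follows.

\medskip\noindent\emph{Part (i), sufficiency.}
By \eqref{A}, $A_{iz}=d(\D_iG_z)/dG_{z,s}$ lies in $[-1,1]$. For each $z$, draw $W\sim G_{z,s}$, and then draw signs $\xi_1,\xi_0\in\{-1,1\}$ with conditional means $A_{1z}(W),A_{0z}(W)$. The four conditional probabilities are nonnegative exactly when
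\[
|A_{1z}+A_{0z}|-1\le\E(\xi_1\xi_0\mid W)\le1-|A_{1z}-A_{0z}| .
\]
Hence $\E(\xi_1\xi_0)$ can take any value in the nonempty interval
\begin{equation}\label{interval}
\big[\,\|(\D_1+\D_0)G_z\|-1,\ \ 1-\|(\D_1-\D_0)G_z\|\,\big].
\end{equation}
By \eqref{B}, the intervals for $z=0$ and $z=1$ intersect. Choose a common value. Since $\E\xi_i=-(R_i-1)/(R_i+1)$ in both constructions, $U=(\xi_1,\xi_0)$ has the same law in both. Call it $P_s$, and let $M_z$ be the law of $W$ given $U$ in construction $z$.

Set $P_{s_i}=R_i^{\xi_i}P_s$. The identity
\begin{equation}\label{affine}
R_i^{\xi_i}=\{R_i^2+1+(R_i^2-1)\xi_i\}/(2R_i)
\end{equation}
gives $\E(R_i^{\xi_i}\mid W)=dG_{z,s_i}/dG_{z,s}$. So $P_{s_i}$ is a probability measure, \eqref{sel} holds, and $P_{s_i}M_z=G_{z,s_i}$.

\medskip\noindent\emph{Part (ii).}
A Bernoulli kernel has its mean in $[a_z,b_z]$ exactly when $2g_z=a_z+b_z+(b_z-a_z)h_z$ for some $h_z$ with values in $[-1,1]$. Such an $h_z$ is the mean of an arbitrary kernel into $\{-1,1\}$. The proof of part (i) did not use \eqref{mix}, so it applies to the laws on $\{-1,1\}$ with means $\eta_{z,v}$. For these laws, \eqref{A} is \eqref{A2}.

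For a signed measure $\sigma$ on $\{-1,1\}$,
\[
\|\sigma\|=\max\{|\sigma(1)+\sigma(-1)|,\ |\sigma(1)-\sigma(-1)|\}.
\]
Thus \eqref{B} splits into four inequalities for each $z$. The total masses of $(\D_1\pm\D_0)G_z$ do not depend on $z$. Every inequality involving a total mass therefore follows from the nonemptiness of \eqref{interval} in one of the arms. The remaining inequality is \eqref{B2}. \qed

\medskip\noindent\emph{Proof of Corollary \ref{cor:generic}.}
The identified set is compact by Theorem \ref{thm:joint}, and lies in $I_{1,10}-I_{0,10}$ by Corollary \ref{cor:local}(i). Suppose it contains a given endpoint. Both means are then endpoints of their intervals. By Lemma \ref{lem:rigid}, $dP_{s_z}/dP_s=R_z^{\xi_z}$ for signs $\xi_z$, and $g_z$ is an affine function of $\xi_z$ whose coefficients do not involve $m_{1,0}$ or $m_{0,1}$. Under monotonicity,
\[
m_{1,0}=\int R_0^{\xi_0}g_1\,dP_s,\qquad m_{0,1}=\int R_1^{\xi_1}g_0\,dP_s .
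\]
The means of $\xi_1$ and $\xi_0$ are fixed. By \eqref{affine}, both right sides are affine functions of the single number $\int\xi_1\xi_0\,dP_s$. So each endpoint confines $(m_{1,0},m_{0,1})$ to one line. \qed

\begin{thebibliography}{99}\small
\bibitem{b} Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.
\bibitem{ca} Chen, X., Harhay, M. O. and Li, F. (2026a). Beyond principal ignorability: Nonparametric sensitivity bounds for principal stratification. arXiv:2606.01669, June 2026 version.
\bibitem{cb} Chen, X., Harhay, M. O. and Li, F. (2026b). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669, revised version.
\bibitem{chsh} Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. \emph{Phys. Rev. Lett.} 23, 880--884.
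\bibitem{dl} Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. \emph{J. R. Statist. Soc. B} 79, 757--777.
\bibitem{dv} Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. \emph{Epidemiology} 27, 368--377.
\bibitem{drs} Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Statist. Soc. B} 84, 3--37.
\bibitem{dg} Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118, 2645--2657.
\bibitem{fm} Fernandes, N., McIver, A., Palamidessi, C. and Ding, M. (2022). Universal optimality and robust utility bounds for metric differential privacy. \emph{IEEE Computer Security Foundations Symposium}.
\bibitem{f} Fine, A. (1982). Hidden variables, joint probability, and the Bell inequalities. \emph{Phys. Rev. Lett.} 48, 291--295.
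\bibitem{fr} Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics} 58, 21--29.
\bibitem{k} Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. \emph{J. Mach. Learn. Res.} 17(17), 1--51.
\bibitem{p} Park, S., Lu, W. and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.
\bibitem{q} Qi, Y. and Xiong, X. (2026). The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197.
\bibitem{s} Sj\"olander, A. (2024). Sharp bounds for causal effects based on Ding and VanderWeele's sensitivity parameters. \emph{J. Causal Inference} 12, 20230019.
\bibitem{t} Tong, J., Kahan, B., Harhay, M. O. and Li, F. (2025). Semiparametric principal stratification analysis beyond monotonicity. arXiv preprint.
\bibitem{zr} Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{J. Educ. Behav. Statist.} 28, 353--368.
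\bibitem{z} Zhang, Y., Xu, W. and Tan, Z. (2026). Enhanced marginal sensitivity model and bounds. \emph{J. Amer. Statist. Assoc.}, advance online publication.
\end{thebibliography}

\end{document}
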